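# Certified Variable Removal in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request to erase personal data may concern an entire attribute rather than a record. Sum-product networks (SPNs) appear well suited to such requests, because they marginalize variables exactly. We prove that no accurate learning algorithm makes marginalization a certified removal unless it uses exponentially many samples. We then present ScrubSPN, a polynomial-time algorithm that replaces a structured SPN by a canonical model of almost the same distribution. Two SPNs at total variation distance $\eta$ receive the *identical* model with probability $1-\mathrm{poly}\cdot\eta$, however different their graphs and weights are. For accurately learned models, this certifies the removal of any set of variables without access to the data, even where retraining is intractable under a standard assumption.

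## 1 Introduction

Data protection law can oblige the holder of a model to erase what the model has learned from certain data. Certified removal [1] formalizes this obligation: the updated model must be statistically indistinguishable from one obtained without those data. For convex models, a certificate comes from approximating the retrained parameters and hiding the remaining difference in noise, both for records [1] and for features [2]. This recipe does not transfer to SPNs, where nearly equal distributions can have unrelated graphs and weights. Becker and Liebig [3] instead remove a record by revisiting the decisions of LearnSPN. Their method stores the training data in the model and saves 10–58% of the retraining time. Later work shows that some forms of unlearning cannot avoid such storage [4, 5].

We ask whether the tractability of SPNs can replace both the stored data and the retraining. The most favorable case is the removal of a variable, since marginalization already yields the correct distribution. We show that even here a correct distribution is not enough. We then supply the missing step, a mechanism that turns closeness of *distributions* into indistinguishability of *models* under white-box access.

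Exact canonical forms have been used to obfuscate ordered decision diagrams [6], and weighted automata have a canonical form based on singular values [7]. These results give no stability in total variation. Shared randomness and randomized rounding are standard in unlearning and replicability [8, 9]. Our closest technical predecessor is Liu and Moitra [10], who build on [11] to learn low-rank *sequence* models from conditional samples. From them we take the use of barycentric spanners and sampled coordinates. We use marginal queries, treat all *trees*, and prove stability. In place of their projection in relative entropy, we introduce a refitting step that loses only a constant factor per level of the tree.

Sections 2 and 3 provide the background on SPNs and certified removal. Section 4 contains the lower bound and the algorithm. Section 5 compares removal with retraining, and Section 6 lists open questions.

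Our contributions are the following:

- We prove that making marginalization $\epsilon$-certified requires $2^{\Omega(d/(1+\epsilon))}$ samples on $d$ variables, for every accurate learner. For constant $\epsilon$, this is tight up to the constant in the exponent.
- We construct a polynomial-time canonical form for structured SPNs that is stable in total variation. To our knowledge, it is the first.
- We derive data-free removal of arbitrary sets of variables, certified over the draw of the training data.
- Assuming that noisy parities are hard to learn, we show that this removal is superpolynomially faster than retraining, and that no efficient accurate method is certified on all datasets.

## 2 Sum-Product Networks

Let $V$ be a set of $d$ variables with values in an alphabet $\Sigma$ of size $q$. For a distribution $P$, we write $P_A$ for its marginal on $A\subseteq V$. For a partial assignment $y$, we write $P(y)$ for its probability and $P(\cdot\mid y)$ for the conditional law of all other variables. Total variation distance is $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. For every $A$,

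$$\mathbb E_{y\sim P_A}\,\mathrm{TV}\big(P(\cdot\mid y),P'(\cdot\mid y)\big)\le 2\,\mathrm{TV}(P,P'),\tag{1}$$

where undefined conditionals are arbitrary. This follows by summing the inequality $P(y)\|P(\cdot\mid y)-P'(\cdot\mid y)\|_1\le\|P(y,\cdot)-P'(y,\cdot)\|_1+|P(y)-P'(y)|$.

**Definition 1 (SPN [12]).** An SPN is a rooted directed acyclic graph. Its leaves are univariate distributions, its sum nodes are mixtures of children with equal scope, and its product nodes are products of children with disjoint scopes. Its size is the number of nodes and edges.

We identify an SPN with its distribution and assume rational parameters. Any marginal probability is computed in one pass. Deleting the leaves on $W\subseteq V$ gives an SPN $\mathrm{Marg}_W(\Phi)$ for the marginal on $V\setminus W$.

**Definition 2 (Structure and width).** A *vtree* $T$ is a rooted binary tree whose leaves are the variables. Let $S_v$ be the set of variables below node $v$. An SPN is *structured* by $T$ [13] if every product node has two children whose scopes belong to siblings in $T$. Let $\mathrm{rk}(A)$ be the rank of the matrix $(P(y,z))$ with $y\in\Sigma^A$ and $z\in\Sigma^{V\setminus A}$. We say that $P$ has *width* $r$ on $T$ if $\mathrm{rk}(S_v)\le r$ for all $v$.

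A structured SPN of size $s$ has width $s$. To see this, expand its sums and group the terms by their highest node of scope $S_v$; each group is a matrix of rank one. Mixtures of products, hidden Markov models and Chow-Liu trees all have structured SPNs of polynomial size. Adding independent noise to each variable preserves width $r$. So does marginalization, with $T$ restricted to the remaining variables.

We need two facts about rank. The first rests on barycentric spanners [14], and the second is a Brent-type balancing argument [15].

**Lemma 1.** Let $\mathrm{rk}(A)\le r$, and let $y$ and $z$ denote assignments to $A$ and $V\setminus A$.

(a) Every finite family of conditionals $P(\cdot\mid y)$ has at most $r$ members of which all members are linear combinations with coefficients in $[-1,1]$.

(b) Under $P$, the event $P(y,z)>B\,P(y)P(z)$ has probability at most $r/B$.

*Proof of Lemma 1.* For (a), choose from the family a basis of its span with maximal absolute determinant, and apply Cramer's rule. By (a), $P(z\mid y)\le R(z)$ for all $y$, where $R$ is a sum of at most $r$ distributions. The event in (b) implies $P(z)<R(z)/B$, and such $z$ have total mass at most $r/B$. ∎

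**Lemma 2.** From $T$ one can compute in polynomial time a vtree of depth at most $2\lceil\log_{3/2}d\rceil$ on which every distribution of width $r$ on $T$ has width $r^4$.

*Proof of Lemma 2.* For disjoint $A,A'$ we have $\mathrm{rk}(A\cup A')\le\mathrm{rk}(A)\,\mathrm{rk}(A')$. Indeed, after fixing the other variables, $P$ lies in the tensor product of the two column spaces. Call a set a *piece* if it equals $S_u$, or $S_u\setminus S_w$ with $w$ below $u$. Taking complements shows that pieces have rank at most $r^2$.

Let $A$ be a piece of size $m\ge2$. Descend from $u$, always to the child containing more of $A$, until the first node $t$ with $|A\cap S_t|\le2m/3$. Then $A\cap S_t$ is a piece of size greater than $m/3$. The remainder is also a piece, unless $w$ is present and $S_w$ is disjoint from $S_t$. In that case, let $g$ be the lowest common ancestor of $t$ and $w$, with children $g_t$ and $g_w$ on their respective sides. The remainder consists of the pieces $S_u\setminus S_g$, $S_{g_t}\setminus S_t$ and $S_{g_w}\setminus S_w$.

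Thus two levels of binary splits divide $A$ into at most four pieces of size at most $2m/3$. The intermediate sets are unions of at most two pieces and have rank at most $r^4$. Recursing from $V$ proves the lemma. ∎

## 3 Certified Removal

We adapt the notion of Guo et al. [1] from rows to columns. A request is a set $W\subseteq V$. We put $S=V\setminus W$ and write $X_{|S}$ for the dataset $X$ without the columns in $W$. Two random objects are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

**Definition 3 (Certified variable removal).** Let $\mathcal A$ be a learning algorithm and $\mathcal U$ a removal algorithm. For a request $W$, the pair is

- *$(\epsilon,\delta)$-CR on all datasets* if there is a randomized map $\mathcal R$ such that $\mathcal U(\mathcal A(X),W)$ and $\mathcal R(X_{|S})$ are $(\epsilon,\delta)$-close for every $X$;
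- *$(\epsilon,\delta)$-CR on a class $\mathcal C$* if there is a randomized map $\mathcal R$ such that $(X,\mathcal U(\mathcal A(X),W))$ and $(X,\mathcal R(X_{|S}))$ are $(\epsilon,\delta)$-close for every $P\in\mathcal C$ and $X\sim P^n$.

The reference $\mathcal R$ never sees the removed columns, and its running time is unrestricted. The direct analogue of the $\epsilon$-CR used in [3] is the first notion with $\mathcal R=\mathcal A$, $\delta=0$ and $|W|=1$. The second notion is weaker, and our lower bound already holds for it.

## 4 Remove Variables from SPNs

We first show that marginalization fails. We then describe how to tabulate a distribution in a stable way, and finally assemble ScrubSPN from these tables.

### 4.1 Marginalization Is Not Certified Removal

The obstacle is generalization. A learner can use the removed columns to discover a secret, and then apply that secret in contexts that never occurred in the data.

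**Theorem 1.** For all $m,g,w\ge1$ there is a class $\mathcal C$ of hidden Markov models with 12 states on $m+2gw+1$ binary variables with the following property. Suppose that, for every $P\in\mathcal C$, a learner uses $n\le g^w/12$ samples and is within distance $1/20$ of $P$ with probability at least $2/3$. If marginalization is $(\epsilon,\delta)$-CR on $\mathcal C$ for all requests of size $w$, then

$$e^\epsilon2^{-m}+\delta\ge1/4.$$

*Proof of Theorem 1.* **The class.** For $\theta\in\{0,1\}^m$, a sample of $P_\theta$ contains a uniform $y\in\{0,1\}^m$ and $w$ groups. Group $j$ has uniform bits $b_{j1},\dots,b_{jg}$ and a uniform pointer $p_j\in[g]$, encoded by $g$ indicator flags. These choices are independent. The last variable is the label

$$t=\langle\theta,y\rangle+\sum_{j}\sum_{k\ne p_j}b_{jk}\pmod 2.$$

List $y$ first and then the groups, with each flag directly before its bit. A generator only needs the running parity, the current symbol, and whether the set flag of the current group is still to come, current, or past. This gives 12 states.

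**The attack.** Draw $\theta$ and $i\in[g]^w$ uniformly, and request $W=\{b_{1i_1},\dots,b_{wi_w}\}$. The attacker conditions the released model on $p=i$. He computes the law of $(y,t')$, where $t'$ is the parity of $t$ and all retained bits $b_{jk}$. Under $P_\theta$, this law is uniform on the graph of $y\mapsto\langle\theta,y\rangle$. These laws have pairwise distance $1/2$, and the attacker outputs the parameter of the nearest one.

Suppose that the trained model is within $1/20$ of $P_\theta$. By (1), the two conditionals given $p=i$ have average distance at most $1/10$. For at least half of all $i$, their distance is therefore below $1/4$, and the attack succeeds.

Let $E$ be the event that no training row has $p=i$. After marginalization,

$$\Pr[E\text{ and the attack returns }\theta]\ge\tfrac23\cdot\tfrac12-ng^{-w}\ge\tfrac14.$$

**The reference.** In a row with $p\ne i$, a removed uniform bit enters the label. Given $E$, the dataset $X_{|S}$ is therefore independent of $\theta$. For any $\mathcal R(X_{|S})$, the probability above is at most $2^{-m}$. Applying Definition 3 for each $\theta$ and $i$ and averaging proves the claim. ∎

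**Corollary 1.** Suppose that marginalizing one variable is $\epsilon$-CR with $\mathcal R=\mathcal A$ and $\delta=0$, on all datasets over all subsets of $V$. If $\mathcal A$ learns 12-state hidden Markov models on $d$ binary variables to distance $1/20$ with probability $2/3$, then

$$n>\tfrac1{12}\,2^{\lfloor d/(16(1+\epsilon))\rfloor}.$$

*Proof of Corollary 1.* Take $g=2$, $m=\lfloor d/2\rfloor$ and $w=\lfloor d/(16(1+\epsilon))\rfloor$, and pad with independent variables. We may assume $w\ge1$, so $d\ge16$. Removing $w$ variables in turn is $(w\epsilon,0)$-CR, and $e^{w\epsilon}2^{-m}<1/4$. Now apply Theorem 1. ∎

The empirical distribution commutes with marginalization and needs $O(2^d)$ samples, so the exponent has the right order for constant $\epsilon$.

Theorem 1 also extends to Chow-Liu models on a known tree. Record the hidden states as additional variables and include them in the request. The joint distribution is then tree-structured, and the proof is unchanged.

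### 4.2 Tabulating a Distribution

In this subsection, $P$ is strictly positive and is accessed through marginal queries. Consider an inner node $v$ of the vtree with children $v_0,v_1$. Let $y,y',z$ denote assignments to $S_{v_0}$, $S_{v_1}$ and $V\setminus S_v$; at the root, $z$ is empty. Define

$$s^*(y,y')=\frac{P(y,y')}{P(y)P(y')},\qquad \sigma(yy',z)=\frac{P(y,y',z)}{P(y,y')P(z)},\qquad \rho(y,y',z)=\frac{P(y,y',z)}{P(y)P(y')P(z)}.$$

Then $\rho=s^*\sigma$. Moreover, $P(x)$ is the product of its univariate marginals and the values $s^*$ at all inner nodes. Algorithm 1 records rounded values of $\rho$ and $\sigma$ at random points.

**Algorithm 1: Tabulate**

*Input:* distribution $P$, vtree, parameters $K,N,B\ge1$ and $\xi\in(0,1)$.

1. Draw $o\in[0,1)$ uniformly, and let $[t]=\xi\lfloor\min(t,B)/\xi+o\rfloor$.
2. For every node $v$, draw $K$ *anchors* from $P_{S_v}$.
3. For every inner node $v$, draw $N$ *probes* $(b_\ell,z_\ell)$ from $P_{S_{v_1}}\otimes P_{V\setminus S_v}$.
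4. Output the anchors, the probes, and $[P(y)]$ for every assignment $y$ to a single variable.
5. For every inner node $v$, let $a_i,a'_j,a''_k$ be the anchors of $v_0,v_1,v$. Output all values $[\rho(a_i,b_\ell,z_\ell)]$, $[\rho(a_i,a'_j,z_\ell)]$ and $[\sigma(a''_k,z_\ell)]$.

Each anchor, each $b_\ell$ and each $z_\ell$ is the restriction of its own full sample. A sample is generated variable by variable, by inverting the conditional distribution function at a fresh uniform number. These numbers and $o$ form the seed, whose bits are read as needed.

**Proposition 1.** For any positive $P$ and $P'$, two runs of Tabulate with the same random seed differ with probability at most $\mathrm{poly}(d,q,K,N,B,1/\xi)\cdot\|P-P'\|_1$.

*Proof of Proposition 1.* Let $\eta=\|P-P'\|_1$. Inverting two distribution functions on $\Sigma$ at the same uniform number gives different symbols with probability at most $q$ times their total variation distance. By (1), the two runs disagree on a given sample with probability at most $dq\eta$.

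Now evaluate both tables at the samples of the first run. The argument of a $\rho$-entry is distributed as the product $\mu$ of three marginals of $P$. Let $\mu'$ and $\rho'$ correspond to $P'$, so that $\|\mu-\mu'\|_1\le3\eta$. Since $\mu\min(\rho,B)=\min(P,B\mu)$,

$$\mathbb E_\mu|\min(\rho,B)-\min(\rho',B)|\le\|\min(P,B\mu)-\min(P',B\mu')\|_1+B\|\mu-\mu'\|_1\le7B\eta.$$

The offset $o$ is independent of the samples, so the rounded entries differ with probability at most $7B\eta/\xi$. The same bound holds for the other entries. A union bound completes the proof. ∎

Next, we recover probabilities from the table. Suppose that $P$ has width $r\ge q$, and let $C=\{c\in\mathbb R^K:\|c\|_1\le r\}$. Each node $v$ computes a *message* $c_v(y)\in C$, which approximates $P(\cdot\mid y)$ by a linear combination of the conditionals of its anchors. At an inner node, define for $c,c',e\in C$

$$F(c)(y',z)=\sum_ic_i\,\rho(a_i,y',z),\qquad G(e,c')(z)=\sum_{i,j}e_ic'_j\,\rho(a_i,a'_j,z),$$

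$$H(e)(y',z)=G\big(e,c_{v_1}(y')\big)(z),\qquad J(c)(z)=\sum_kc_k\,\sigma(a''_k,z).$$

A tilde means that $[\rho]$ and $[\sigma]$ replace $\rho$ and $\sigma$. Let $\|\cdot\|$ be the $L^1$ norm under $P_{S_{v_1}}\otimes P_{V\setminus S_v}$, and let $\|\cdot\|_N$ be the mean absolute value over the probes of $v$.

**Algorithm 2: Evaluate**

*Input:* table and assignment $x$. The nodes are processed bottom-up.

1. At a leaf $v$ with value $y$, set $s_v=[P(y)]$. Let $c_v(y)$ be the unit vector of the first anchor equal to $y$, or $0$ if there is none.
2. At an inner node $v$ with assignment $(y,y')$:
   - **Refit.** Choose $e\in C$ minimizing $\|\tilde H(e)-\tilde F(c_{v_0}(y))\|_N$.
   - **Combine.** Set $\tilde u=\tilde G(e,c_{v_1}(y'))$ and $s_v=\|\tilde u\|_N$.
   - **Compress.** Choose $c_v(yy')\in C$ minimizing $\|\tilde u/s_v-\tilde J(c)\|_N$, or take $0$ if $s_v=0$.
3. Return $\hat P(x)=\prod_vs_v$.

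Both minimizations are linear programs. We solve them deterministically and round each coordinate toward zero to a multiple of $\tau/(Kr(B+1))$, where $\tau$ is fixed below. The solutions stay in $C$, have polynomial bit length, and are optimal up to an additive $\tau$. The messages $c_{v_1}(b_\ell)$ needed for $\tilde H$ are computed once, bottom-up. Hence Evaluate runs in polynomial time using only the table.

Refit is the essential step. Using $c_{v_0}(y)$ directly could multiply the error of the right message by $r$ at every level. Refit adjusts the left coefficients to the messages that the right child actually produces, including their errors.

**Proposition 2.** Let $P$ be positive and of width $r\ge q$ on a vtree of depth $D$, and let $\gamma,\beta\in(0,1)$. There are $K,N,B,1/\xi,1/\tau$, polynomial in $d,r,30^D,1/\gamma,1/\beta$, such that with probability at least $1-\beta$ over the seed,

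$$\Pr_{x\sim P}\big[\,|\hat P(x)/P(x)-1|>\gamma\,\big]\le\gamma.$$

*Proof of Proposition 2.* Set

$$\tau=\frac{\gamma^2}{24d^2\,30^D},\qquad K=\Big\lceil\frac{6dr}{\beta\tau}\Big\rceil,\qquad\xi=\frac{\beta\tau}{54dr^2K^2},\qquad B=(r/\xi)^2.$$

**The anchors span most assignments.** At an inner node, call an assignment *spanned* if its conditional is a combination of the anchors' conditionals with coefficient vector in $C$. At a leaf, call it spanned if it equals an anchor. Among any $K+1$ assignments, at most $r$ fail to be spanned by the others. This follows from Lemma 1(a) at inner nodes and from $q\le r$ at leaves.

By exchangeability, the unspanned assignments have expected mass at most $r/(K+1)$. By Markov's inequality, except with probability $\beta/3$, their mass is at most $\tau$ at every node.

**The table preserves norms.** We claim that, except with probability $2\beta/3$, the following hold at all inner nodes for all $e,c,c'\in C$ and $t\ge0$:

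$$\Big|\|\tilde H(e)-\tilde F(c)\|_N-\|H(e)-F(c)\|\Big|\le\tau,\tag{2}$$

$$\Big|\|\tilde G(e,c')-t\tilde J(c)\|_N-\|G(e,c')-tJ(c)\|\Big|\le(1+t)\tau.\tag{3}$$

Lemma 1(b), applied to $s^*$ and $\sigma$, gives $P(\rho>B)\le2r/\sqrt B=2\xi$. Under the product of the marginals, we thus have $\mathbb E|[\rho]-\rho|\le\xi+P(\rho>B)\le3\xi$, and likewise for $\sigma$. Therefore

$$Y_v=\sum_i\|([\rho]-\rho)(a_i,\cdot,\cdot)\|+\sum_{i,j}\|([\rho]-\rho)(a_i,a'_j,\cdot)\|+\sum_k\|([\sigma]-\sigma)(a''_k,\cdot)\|$$

has expectation at most $9K^2\xi$. Except with probability $\beta/3$, all inner nodes satisfy $r^2Y_v\le\tau/2$. Adding the tildes then changes the population norms in (2) and (3) by at most half of the allowed error.

For the other half, condition on $o$, the anchors, and the probes strictly below $v$. This fixes the function $c_{v_1}$. In each of (2) and (3), the tilded expression is a linear combination of at most $K^2+K$ fixed functions bounded by $r(B+1)$. Its coefficients have $\ell_1$ norm at most $2r^2(1+t)$.

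Apply Hoeffding's inequality on a grid of inverse-polynomial mesh in the unit $\ell_1$ ball. The logarithm of the grid size is polynomial. Hence a polynomial $N$ makes empirical and population norms differ by at most $\tau/(4r^2)$ on the whole ball, except with probability $\beta/(3d)$. Homogeneity and a union bound prove the claim.

From now on we assume that all these events hold. Define the message error

$$\varepsilon_v=\mathbb E_{y\sim P_{S_v}}\Big\|\sum_ic_v(y)_i\,P(\cdot\mid\text{anchor }i\text{ of }v)-P(\cdot\mid y)\Big\|_1.$$

We show by induction that $\varepsilon_v+2\tau\le3\cdot30^h\tau$ at height $h$.

**Base case.** At a leaf, the error is $0$ on spanned values and $1$ otherwise. Thus $\varepsilon_v\le\tau$.

**Induction step, Refit.** Write $\rho_y=\rho(y,\cdot,\cdot)$ and $c=c_{v_0}(y)$. Then $\|\rho_y\|=1$ and $\mathbb E_y\|F(c)-\rho_y\|=\varepsilon_{v_0}$. If $y$ is spanned, choose $c^*\in C$ with $F(c^*)=\rho_y$. Otherwise put $c^*=0$. In the spanned case,

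$$H(c^*)(y',z)=\sum_jc_{v_1}(y')_j\,\rho(y,a'_j,z).$$

The absolute difference between the right-hand side and $\rho(y,y',z)$, averaged over independent $y,y',z$, is exactly $\varepsilon_{v_1}$. Hence $\mathbb E_y\|H(c^*)-\rho_y\|\le\varepsilon_{v_1}+\tau$.

By (2) and the near-optimality of $e$, we have $\|H(e)-F(c)\|\le\|H(c^*)-F(c)\|+3\tau$. Consequently,

$$\|H(e)-\rho_y\|\le\|H(c^*)-\rho_y\|+2\|F(c)-\rho_y\|+3\tau.$$

Let $u=G(e,c_{v_1}(y'))$ and $\Delta=\|u-\rho(y,y',\cdot)\|$. Since $e$ depends only on $y$, we have $\mathbb E_{y'}\Delta=\|H(e)-\rho_y\|$. For independent $y,y'$, this gives

$$\mathbb E\Delta\le2\varepsilon_{v_0}+\varepsilon_{v_1}+4\tau.\tag{4}$$

**Induction step, Compress.** Write $s=s_v$, $s^*=s^*(y,y')$, $\sigma=\sigma(yy',\cdot)$ and $\kappa=\|J(c_v)-\sigma\|$. We have $\rho(y,y',\cdot)=s^*\sigma$ and $\|\sigma\|=1$. Taking $t=0$ in (3) therefore gives

$$|s-s^*|\le\Delta+\tau,\qquad\|u-s\sigma\|\le2\Delta+\tau.\tag{5}$$

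Since $0\in C$, Compress ensures $\|\tilde J(c_v)\|_N\le2+\tau$. Dividing (3) by $t$ and letting $t\to\infty$ gives $\|J(c_v)\|\le2+2\tau$. Thus $\kappa\le4$ for every assignment.

If $yy'$ is spanned, then $\sigma=J(c)$ for some $c\in C$. Near-optimality and (3) give $\|u-sJ(c_v)\|\le\|u-s\sigma\|+3(1+s)\tau$. Using (5) and $\tau\le1/3$, we obtain

$$s^*\kappa\le s\kappa+4|s-s^*|\le2(2\Delta+\tau)+3(1+s)\tau+4(\Delta+\tau)\le9\Delta+10\tau+3\tau s^*.$$

For independent $y,y'$, we have $\mathbb Es^*=1$ and $\varepsilon_v=\mathbb E[s^*\kappa]$. Unspanned assignments contribute at most $4\tau$. With (4),

$$\varepsilon_v\le9\,\mathbb E\Delta+17\tau\le18\varepsilon_{v_0}+9\varepsilon_{v_1}+53\tau.$$

Hence $\varepsilon_v+2\tau\le30\max_i(\varepsilon_{v_i}+2\tau)$, which completes the induction.

**Conclusion.** By (4) and (5), every inner node satisfies

$$\mathbb E_{x\sim P}|s_v/s^*-1|\le\mathbb E\Delta+\tau\le3\cdot30^D\tau=\gamma^2/(8d^2).$$

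A leaf factor has mean relative error at most $q\xi\le\tau$. By Markov's inequality, with probability at least $1-\gamma$ over $x$, all $2d-1$ factors have relative error at most $\gamma/(4d)$. Their product then has relative error at most $\gamma$. ∎

### 4.3 ScrubSPN

The function $\hat P$ is accurate at typical points, but it need not be a distribution. We obtain a normalized model by tabulating several marginals.

**Algorithm 3: ScrubSPN**

*Input:* SPN $\Phi$, vtree $T$, width $r$, and $\alpha,\beta\in(0,1)$.

1. Let $\nu=\alpha/(40d^2)$. Mix every leaf of $\Phi$ with the uniform distribution at weight $\nu$, and call the result $P$.
2. Fix an order of $V$. For every node $v$ of $T$ and every prefix $A$ of $S_v$, restrict $T$ to $A$ and balance it by Lemma 2.
3. Run Tabulate on each such $P_A$. Use the parameters of Proposition 2 for width $\max(r,q)^4$, accuracy $\gamma=\nu^2/q$ and failure probability $\beta/(2d^2)$.
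4. Output the tables and discard $\Phi$.

**Theorem 2.** ScrubSPN runs in expected time polynomial in the description length of $\Phi$ and in $d,q,r,1/\alpha,1/\beta$. There is $L=\mathrm{poly}(d,q,r,1/\alpha,1/\beta)$ such that the following hold.

(a) **Stability.** For arbitrary SPNs $\Phi,\Phi'$ over $V$ and a common random seed,

$$\Pr[\mathrm{ScrubSPN}(\Phi)\ne\mathrm{ScrubSPN}(\Phi')]\le L\cdot\mathrm{TV}(\Phi,\Phi').$$

(b) **Accuracy.** If $\Phi$ has width $r$ on $T$, then with probability at least $1-\beta$ the output describes a distribution $Q$ with $\mathrm{TV}(Q,\Phi)\le\alpha$. Likelihoods and samples of $Q$ take polynomial time.

(c) **Marginal inference.** On the same event, a randomized polynomial-time algorithm computes from the output estimates $Z(x_A)$ such that, for every $A\subseteq V$,

$$\sum_{x_A}\mathbb E\,|Z(x_A)-\Phi(x_A)|\le\alpha.$$

*Proof of Theorem 2.* **Stability.** Step 1 replaces each variable independently by a uniform symbol with probability $\nu$. Neither this noise nor marginalization increases total variation. Apply Proposition 1 to the at most $2d^2$ tables. By Lemma 2, $30^D=d^{O(1)}$, so all parameters and the running time are polynomial.

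**Accuracy.** With probability at least $1-\beta$, all tables satisfy Proposition 2. For a node $v$, generate the variables of $S_v$ in order. Choose the $t$-th symbol proportionally to $\hat P(y_{\le t})$ from the table of that prefix, or uniformly if all these values vanish. Mix the resulting law with the uniform distribution at weight $\nu$, and call it $Q_v$.

Call $y_{<t}$ bad if one of its extensions by a symbol has relative error above $\gamma$. Every symbol has conditional probability at least $\nu/q$ under $P$, so bad prefixes have mass at most $q\gamma/\nu=\nu$. At any other prefix, each generated conditional probability is at least $1-2\gamma$ times the true one. Coupling the variables in order gives

$$\mathrm{TV}(Q_v,\Phi_{S_v})\le d(\nu+2\gamma)+\nu+d\nu\le5d\nu.\tag{6}$$

The last two terms account for the mixing and for Step 1. Take $Q=Q_{\mathrm{root}}$.

**Marginal inference.** We use divide-and-conquer particle sampling [16] with $M=\lceil(2dr/\alpha)^2\rceil$ particles. The case $d=1$ is immediate. At a leaf, let $\mu_v$ be the counting measure on the symbols consistent with $x_A$. At an inner node, set

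$$\lambda=\mu_{v_0}\otimes\mu_{v_1},\qquad Z_v=\sum_y\lambda(y)Q_v(y).$$

Draw $M$ independent points $y$ proportionally to $\lambda Q_v$, and let $\mu_v$ give each draw the weight $Z_v/(MQ_v(y))$. Return $Z_{\mathrm{root}}$. Since $\mathbb E[\mu_v\mid\lambda]=\lambda$, the mean of $\mu_v$ is the counting measure on consistent assignments.

At any stage, the highest processed nodes partition $V$. Consider the sum of $\Phi$ against the product of their measures. Initially it equals $\Phi(x_A)$. Processing a non-root inner node $v$ changes it by

$$\sum_{y,z}(\mu_v-\lambda)(y)\,\pi(z)\,\Phi(y,z),$$

where $\pi$ is the product of the other measures and is independent of $(\mu_v,\lambda)$. By Lemma 1(a),

$$\Phi(y,z)=Q_v(y)\sum_{k\le r}c_k(y)\,\Phi(z\mid y_k)+\big(\Phi(y)-Q_v(y)\big)\Phi(z\mid y),\qquad|c_k(y)|\le1,$$

where undefined conditionals are set to $\Phi(\cdot\mid y_1)$.

For each $k$, the quantity $\sum_y(\mu_v-\lambda)(y)Q_v(y)c_k(y)$ is $Z_v$ times the error of a sample mean. Its expected absolute value is at most $\mathbb EZ_v/\sqrt M$. Summing $\mathbb EZ_v$ over the evidence inside $S_v$ gives $1$. Summing $\mathbb E\sum_z\pi(z)\Phi(z\mid y_k)$ over the evidence outside $S_v$ also gives $1$. So the first part contributes at most $r/\sqrt M$ in total. By unbiasedness, the second contributes at most $2\|\Phi_{S_v}-Q_v\|_1$.

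At the root, replacing $\Phi$ by $Q$ costs at most $\|\Phi-Q\|_1$. By (6), the total error is at most $d(r/\sqrt M+20d\nu)\le\alpha$. ∎

Part (a) plays the role that parameter noise plays for convex models. It immediately gives the following statement, which holds on every dataset and for records as well as variables.

**Corollary 2.** If an updated SPN and a retrained SPN can be coupled so that their expected total variation distance is at most $\eta$, then their scrubbed versions are $(0,L\eta)$-close.

For variables, marginalization provides the required update.

**Theorem 3.** Let $\mathcal C$ be the class of SPNs of size at most $s$ structured by $T$, and let $\alpha,\delta\in(0,1)$. There are $n_0$ and $1/\eta$, polynomial in $d,q,s,1/\alpha,1/\delta$, with the following property. Let $n\ge n_0$, and let $\mathcal A$ be any SPN learner that is within $\eta$ of every $P\in\mathcal C$ with probability at least $1-\delta/4$. Then, for every request $W$,

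$$\mathcal U(\Phi,W)=\mathrm{ScrubSPN}(\mathrm{Marg}_W(\Phi))$$

is $(0,\delta)$-CR on $\mathcal C$. Its result is within $\alpha$ of $P_S$ with probability at least $1-\delta$. It takes expected polynomial time and reads no training data.

*Proof of Theorem 3.* Run ScrubSPN on the restriction of $T$ to $S$, with $r=s$ and $\beta=\delta/2$. Let $\eta=\delta/(4L)$, and let $\Pi=\mathrm{ScrubSPN}(P_S)$ with the same seed. By Theorem 2(a), the output of $\mathcal U$ differs from $\Pi$ with probability at most $\delta/4+L\eta=\delta/2$. Accuracy follows from Theorem 2(b) applied to $P_S$.

It remains to construct $\mathcal R$. Round every leaf distribution and every weight vector of an SPN in $\mathcal C$ to distance $\eta/(6s)$. A top-down sample visits each node at most once, so the distribution changes by at most $\eta/6$. The marginals on $S$ therefore have an $\eta/6$-cover $\mathcal N$ consisting of SPNs, with $\log|\mathcal N|$ polynomial.

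For a finite class $\mathcal N$, the minimum distance estimate [17, Chapter 6] has, with probability at least $1-\delta/4$, error at most

$$3\min_{P'\in\mathcal N}\mathrm{TV}(P',P_S)+O\Big(\sqrt{\log(2|\mathcal N|/\delta)/n}\Big).$$

For a polynomial $n_0$, this is at most $\eta$. Let $\mathcal R$ compute this estimate from $X_{|S}$ and scrub it. Its output also differs from $\Pi$ with probability at most $\delta/2$. With the same $X$ and the same seed, $\mathcal U$ and $\mathcal R$ thus agree with probability at least $1-\delta$. ∎

The learned SPN in Theorem 3 may have any architecture; only the data distribution must be structured. Note also that $\Pi$ is independent of the entire training set, so the scrubbed model protects the records as well.

## 5 Comparison with Retraining

The reference $\mathcal R$ above is inefficient, but it is never executed. We now show that no efficient reference can be expected. Let $\mathcal C_{\mathrm{tree}}$ be the class of Bayesian networks on a fixed directed tree.

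**Corollary 3.** For $\mathcal C_{\mathrm{tree}}$, training and the removal of Theorem 3 both take polynomial time, and polynomially many samples suffice.

*Proof of Corollary 3.* Build a vtree by joining the child subtrees of each variable one at a time and then adding the variable itself. Conditioning on that variable gives a structured SPN of size $O(dq^2)$. Estimate each conditional table by counting. By sequential coupling and (1), the error is at most twice the sum of the errors of the empirical root and edge marginals. Hoeffding's inequality makes this at most $\eta$ with polynomially many samples. ∎

In *learning parity with noise* (LPN), a sample consists of a uniform $y\in\{0,1\}^m$ and the bit $\langle\theta,y\rangle$, flipped with probability $1/4$. We assume that no polynomial-time algorithm recovers a uniform $\theta$ with constant probability. Part (a) below is the reduction of Mossel and Roch [18].

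**Proposition 3.** Assume that LPN is hard. There are trees and requests $W$ for which the following hold, where all models must have polynomial-time likelihoods.

(a) No polynomial-time algorithm learns $P_S$ from $X_{|S}$ to distance $1/20$ with constant probability for all $P\in\mathcal C_{\mathrm{tree}}$.

(b) Let $\epsilon$ be constant and $\delta\le e^{-\epsilon}/4$. No polynomial-time pair $(\mathcal A,\mathcal U)$ that reaches this distance with probability $2/3$ is $(\epsilon,\delta)$-CR on all datasets. This holds even if $\mathcal U$ may read $X$.

*Proof of Proposition 3.* Let $h_k$ consist of $y_k$ and the parity $\sum_{j\le k}\theta_jy_j$. The $h_k$ form a Markov chain. Attach each $y_k$ to $h_k$ and the noisy label to $h_m$. Removing $W=\{h_1,\dots,h_m\}$ leaves the LPN distribution.

For (a), suppose that $Q$ is within $1/20$ of this distribution, and let $f(y)$ be the more likely label under $Q$. Each $y$ with $f(y)\ne\langle\theta,y\rangle$ contributes at least $2^{-m}/4$ to the distance. So $f$ errs on at most a fifth of all $y$. For uniform $y$ and the $k$-th unit vector $e_k$, the bit $f(y)\oplus f(y\oplus e_k)$ equals $\theta_k$ with probability at least $3/5$. Majority votes recover $\theta$.

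For (b), take LPN samples, fill the columns $W$ with a constant, and run $\mathcal A$ and $\mathcal U$. This dataset and the correctly completed one have the same restriction to $S$. Both outputs are therefore $(\epsilon,\delta)$-close to the same reference. The result is accurate with probability at least

$$e^{-\epsilon}\big(e^{-\epsilon}(2/3-\delta)-\delta\big)\ge e^{-2\epsilon}/6,$$

which contradicts (a). ∎

## 6 Conclusion and Future Work

Our results separate three approaches to variable removal, already for Chow-Liu trees. Marginalization alone requires exponentially many samples. Under LPN, no efficient accurate method has a certificate on all datasets. Marginalization followed by ScrubSPN is efficient and is certified over the draw of the data. The underlying canonical form also certifies any other update that comes sufficiently close to retraining in total variation.

The positive result has limits. It concerns categorical variables, a public vtree and one batch request, and it needs a learner with inverse-polynomial error. Its polynomials have high degree, so it does not yet give a practical implementation. The scrubbed model supports sampling, exact likelihoods and approximate marginals, but it is not itself an SPN.

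Three questions remain open. Can the vtree be chosen stably as well? Can many successive requests be served without accumulating error? Do SPNs that follow no common vtree admit an efficient stable canonical form?
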